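# A Tangent-Line Proof of the Kearns–Saul Bounds for Approximate Probabilistic Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the main theorem of Kearns and Saul, which bounds marginal probabilities in two-layer belief networks with monotone transfer functions. The difficulty of that theorem lies in a sharp inequality for the moment generating function of a biased coin. We show that this inequality is the statement that the concave function $\ln\cosh\sqrt{u}$ lies below its tangent lines, a fact familiar from variational logistic regression. Its proof requires one first derivative and the concavity of $\tanh$. The network bounds then follow by averaging a pointwise inequality. They hold under the original hypotheses, with the original exponents, and with half the original error term.

## 1 Introduction

Exact inference in a densely connected belief network requires, in general, a sum over exponentially many configurations. Kearns and Saul [9] showed that dense connectivity can also help. A node with many weak parents receives a nearly constant input, so the probability of the evidence can be bounded above and below in terms of simple products. Their main theorem (Theorem 3 of [9]) gives a parametric family of such bounds, from which their convergence rates and algorithms are derived.

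The theorem rests on what is now called the *Kearns–Saul inequality*, Lemma 1 below. The original argument exhibits a stationary point of a certain function, but does not show that it is a global maximum. Several lines of work supply complete proofs. One carries out the original plan by showing that the function is unimodal [1, 13]. A second passes through relative entropy and a refinement of Pinsker's inequality [11, 12]. A third, due to Berend and Kontorovich [2], establishes convexity in the bias of the coin after a change of variables; theirs is the shortest earlier proof known to us. The sharp constant is also determined in [3, 4].

Our proof draws instead on the variational approach to inference. Jaakkola and Jordan [8] obtained their well-known quadratic bound on the logarithm of the sigmoid from the fact that $\ln\cosh x$ is concave as a function of $x^2$. That idea is theirs. Our contribution is to observe that the same tangent line, placed at the point determined by the log-odds of the coin, gives exactly the Kearns–Saul inequality. We have not found this derivation in the literature on the inequality. We prove the concavity along with everything else, so no cited result is needed to check the argument.

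Section 2 fixes notation. Section 3 proves the inequality and the resulting tail bound. Section 4 proves the main theorem and recovers the rates of convergence. Section 5 compares the argument with earlier ones.

## 2 Definitions and Preliminaries

We use the model of [9], except that we do not require differentiability.

**Definition 1** *A **transfer function** is a nondecreasing map $f:\mathbb{R}\to[0,1]$. It has **slope** $\alpha$ if $f(y)-f(x)\le\alpha(y-x)$ whenever $x\le y$.*

**Definition 2** *A **two-layer probabilistic $f$-network** has binary inputs $X_1,\dots,X_N$, binary outputs $Y_1,\dots,Y_M$, and real weights $\theta_{ij}=\tau_{ij}/N$. The inputs are independent, with $\mathbf{Pr}[X_j=1]=p_j$. Given the inputs, the outputs are independent, and $Y_i=1$ with probability $f(\sum_j\theta_{ij}X_j)$.*

The biases $p_j$ enter the tail bounds through the function

$$\Phi(p)=\frac{1-2p}{\ln((1-p)/p)},$$

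extended by continuity so that $\Phi(0)=\Phi(1)=0$ and $\Phi(1/2)=1/2$. It is positive on $(0,1)$. For each output we set

$$\mu_i=\sum_{j=1}^N\theta_{ij}p_j,\qquad \chi_i^2=\frac1N\sum_{j=1}^N\tau_{ij}^2\,\Phi(p_j).$$

An expression of the form $e^{-N\epsilon^2/\chi^2}$ is read as $0$ when $\chi=0$.

## 3 Large Deviation Bounds

We begin with a single input. The idea is to write its bias in terms of log-odds, which turns the moment generating function into a ratio of hyperbolic cosines.

**Lemma 1** *Let $X\in\{0,1\}$ have mean $p$. Then for every real $t$,*

$$\mathbf{E}\big[e^{t(X-p)}\big]\le e^{\Phi(p)t^2/4}. \tag{1}$$

**Proof:** For $p\in\{0,1\}$ both sides equal $1$. Otherwise write $\Phi=\Phi(p)$ and $a=\frac12\ln\frac{p}{1-p}$, so that

$$p=\frac{e^{a}}{2\cosh a},\qquad 1-p=\frac{e^{-a}}{2\cosh a},\qquad \tanh a=2p-1=2a\Phi .$$

With $b=a+t/2$, we have

$$\mathbf{E}\big[e^{t(X-p)}\big]=e^{-(p-1/2)t}\left(pe^{t/2}+(1-p)e^{-t/2}\right)=e^{-a\Phi t}\,\frac{\cosh b}{\cosh a}. \tag{2}$$

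The function $h(u)=\ln\cosh\sqrt u$ on $[0,\infty)$ has derivative $h'(u)=\tanh(\sqrt u)/(2\sqrt u)$, with $h'(0)=1/2$. In particular, $h'(a^2)=\Phi$. Since $\tanh$ is concave on $[0,\infty)$ and vanishes at $0$, the ratio $\tanh(x)/x$ decreases for $x>0$. Hence $h$ is concave and lies below its tangent at $a^2$:

$$\ln\frac{\cosh b}{\cosh a}=h(b^2)-h(a^2)\le\Phi\cdot(b^2-a^2)=a\Phi t+\frac{\Phi t^2}{4}. \tag{3}$$

Substituting Equation (3) into Equation (2) gives Equation (1). □

We pass to weighted sums by the usual exponential moment method [7, 9]. Only one tail is needed.

**Theorem 2** *Let $X_1,\dots,X_N\in\{0,1\}$ be independent with means $p_j$, and let $\tau_1,\dots,\tau_N$ be real. Put $Z=\frac1N\sum_j\tau_j(X_j-p_j)$ and $\chi^2=\frac1N\sum_j\tau_j^2\Phi(p_j)$. Then for every $\epsilon\ge0$,*

$$\mathbf{Pr}[Z>\epsilon]\le e^{-N\epsilon^2/\chi^2}. \tag{4}$$

**Proof:** If $\chi=0$, then every term of $Z$ vanishes almost surely. Otherwise, for $\eta\ge0$, Markov's inequality, independence and Lemma 1 give

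$$\mathbf{Pr}[Z>\epsilon]\le e^{-\eta\epsilon}\prod_{j=1}^N\mathbf{E}\big[e^{\eta\tau_j(X_j-p_j)/N}\big]\le e^{-\eta\epsilon+\eta^2\chi^2/(4N)}.$$

Take $\eta=2N\epsilon/\chi^2$. □

## 4 Bounds on Marginal Probabilities

Suppose that $K$ of the outputs are observed. After relabeling, the probability of interest is

$$P=\mathbf{Pr}[Y_1=v_1,\dots,Y_K=v_K].$$

We orient each weighted sum so that larger values favor the observed finding. The likelihood is then nondecreasing in every sum. An upper bound on $P$ therefore needs to control only upward deviations, and a lower bound only downward ones.

### 4.1 The Parametric Bounds

**Theorem 3** *In any two-layer probabilistic $f$-network, fix findings $v_1,\dots,v_K\in\{0,1\}$ and parameters $\epsilon_1,\dots,\epsilon_K\ge0$. Define*

$$U=\prod_{v_i=1}f(\mu_i+\epsilon_i)\prod_{v_i=0}\big(1-f(\mu_i-\epsilon_i)\big),$$

$$L=\prod_{v_i=1}f(\mu_i-\epsilon_i)\prod_{v_i=0}\big(1-f(\mu_i+\epsilon_i)\big).$$

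*Then for every $\delta\ge\sum_{i=1}^Ke^{-N\epsilon_i^2/\chi_i^2}$,*

$$(1-\delta)L\;\le\;P\;\le\;(1-\delta)U+\delta. \tag{5}$$

The choice $\delta=2\sum_ie^{-N\epsilon_i^2/\chi_i^2}$ gives exactly Equations (12) and (13) of [9], which constitute their Theorem 3. The statement above allows the factor $2$ to be dropped. It does not assume that $\delta\le1$.

**Proof:** Let $Z_i=(2v_i-1)\sum_j\theta_{ij}(X_j-p_j)$, and let

$$g_i(z)=\begin{cases}f(\mu_i+z)&\text{if }v_i=1,\\ 1-f(\mu_i-z)&\text{if }v_i=0.\end{cases}$$

Each $g_i$ is nondecreasing with values in $[0,1]$, and

$$P=\mathbf{E}\Big[\prod_ig_i(Z_i)\Big],\qquad U=\prod_ig_i(\epsilon_i),\qquad L=\prod_ig_i(-\epsilon_i).$$

Let $A$ count the indices with $Z_i>\epsilon_i$, and let $B$ count those with $Z_i<-\epsilon_i$. For every setting of the inputs,

$$(1-B)L\;\le\;\prod_ig_i(Z_i)\;\le\;U+(1-U)A. \tag{6}$$

Indeed, the right inequality follows from monotonicity if $A=0$, and its right side is at least $1$ if $A\ge1$. The left inequality follows from monotonicity if $B=0$, and its left side is at most $0$ if $B\ge1$.

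Theorem 2, applied to each $Z_i$ and each $-Z_i$, gives $\mathbf{E}[A]\le\delta$ and $\mathbf{E}[B]\le\delta$. Taking expectations in Equation (6) yields Equation (5). □

This completes the proof of the main theorem.

### 4.2 Rates of Convergence

For completeness we also recover the bound on the gap (Theorem 4 of [9]), using the telescoping argument of that paper. Let $\Delta$ denote the difference between the upper and lower bounds in Equation (5).

**Theorem 4** *If $f$ has slope $\alpha$, then*

$$\Delta\le2\alpha\sum_{i=1}^K\epsilon_i\prod_{k\ne i}g_k(\epsilon_k)+\delta. \tag{7}$$

**Proof:** Since $U\ge L$, we have $\Delta=(1-\delta)(U-L)+\delta\le U-L+\delta$. Moreover,

$$U-L=\sum_{i=1}^K\big(g_i(\epsilon_i)-g_i(-\epsilon_i)\big)\prod_{k<i}g_k(\epsilon_k)\prod_{k>i}g_k(-\epsilon_k).$$

Now use $0\le g_i(\epsilon_i)-g_i(-\epsilon_i)\le2\alpha\epsilon_i$ and $g_k(-\epsilon_k)\le g_k(\epsilon_k)$. □

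Suppose that $|\tau_{ij}|\le\tau_{max}$. Since $\Phi\le h'(0)=1/2$, we have $\chi_i^2\le\tau_{max}^2/2$. For any $\gamma>0$, choose $\epsilon_i=\sqrt{2\gamma\chi_i^2\ln(N)/N}$ and $\delta=KN^{-2\gamma}$. With $\beta=\max_kg_k(\epsilon_k)\le1$, Equation (7) gives

$$\Delta\le2\alpha\tau_{max}K\beta^{K-1}\sqrt{\frac{\gamma\ln N}{N}}+\frac{K}{N^{2\gamma}}.$$

For fixed $K$ and $\gamma=1$, this is the $O(\sqrt{\ln(N)/N})$ rate of [9].

## 5 Discussion

The steps after Lemma 1 follow the plan of Kearns and Saul, with Equation (6) replacing their conditioning on a two-sided event. The main simplification is in the lemma, so that is where we compare proofs.

Berend and Kontorovich [2] treat $p=1/2$ separately and otherwise substitute $t=2s\ln\frac{1-p}{p}$. Writing $r=((1-p)/p)^{2s}$, they must then show that

$$s\big(s+2p(1-s)\big)\ln\frac{1-p}{p}-\ln(1-p+pr)$$

is nonnegative. They check that it has a double zero at $p=1/2$, and that its second derivative in $p$ equals

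$$\left(\frac{(r-1)p^2-s+p(1-r+s+rs)}{p(1-p)(1+(r-1)p)}\right)^2 .$$

The proof is brief in print, but the reader must carry out the differentiation and verify the perfect square.

Schlemm [13] works with the quotient $q(t)=t^{-2}\ln\mathbf{E}[e^{t(X-p)}]$. He locates the inflection points of $t^3q'(t)$ and determines its sign on three intervals. Arbel, Marchal and Nguyen [1] study the same quotient through a second-order differential equation. These arguments yield the unimodality of $q$, which we neither need nor prove. The entropy route [12] first requires the refined Pinsker inequality [6, 11], which is the dual form of the lemma. As noted in [10], the constant of that dual form already appears in Hoeffding's work [7].

The proof in Section 3 differentiates once, and the function it differentiates involves neither $p$ nor $t$. It treats all $0<p<1$ and both signs of $t$ together, and it leaves no calculation to the reader.

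It also accounts for the two formulas in the original lemma. The constant $\Phi(p)$ is the slope of the tangent to $h$ at $a^2$. The tangent touches $h$ when $b^2=a^2$, which occurs at $b=a$ and at $b=-a$. The first case is $t=0$. The second is

$$t=-4a=2\ln\frac{1-p}{p},$$

the stationary point found by Kearns and Saul. Equality at this point shows that the constant in Lemma 1 is optimal for $p\in(0,1)$ with $p\ne1/2$. Contact at two points likewise underlies the optimality of the Jaakkola–Jordan bound among quadratic bounds [5].

Kearns and Saul remarked that their method resembles variational methods based on convex duality. Equations (2) and (3) make one part of that resemblance exact: their inequality and the Jaakkola–Jordan bound are the same inequality in different coordinates.
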